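# Tracking a Scalar Random Walk in Clutter: Sharp Asymptotics for Track Life and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random walk on the line is observed with Gaussian noise, missed detections and uniform Poisson clutter. The track is lost when the target's measurement first lies farther than $D$ from its prediction. Three laws are proved for the mean track life as $D\to\infty$ at any fixed clutter density. The life is at most polynomial in $D$ for the nearest neighbor filter and for the parametric probabilistic data association filter. For the linear minimum mean squared error filter its logarithm is asymptotic to $\sqrt{3D/(8\ell)}$, and no linear tracker with the same window has a larger exponent. Here $\ell=q\lambda/p^2$, where $q$ is the process noise variance, $\lambda$ the clutter density and $p<1$ the detection probability. For the best tracker the logarithm is asymptotically linear in $D$, with a coefficient determined by a Bhattacharyya rate. As $\lambda\to\infty$, this coefficient is asymptotic to $1/(4\ell)$, and the least steady-state mean squared error is asymptotic to $16\zeta(3)\ell^2$.

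## I. Introduction

A tracker operating in clutter is judged by its accuracy and by how long it holds the target. The exact Bayesian filter sums over all histories of measurement associations, so simpler recursions are used in practice. The best known are the nearest neighbor (NN) filter [2] and the probabilistic data association (PDA) filter [3].

Sigalov, Michaeli and Oshman [1] modeled the validation window as a feedback term and derived the linear minimum mean squared error (LMMSE) filter for the resulting system. This filter uses the plain average of the measurements in the window. In their one-dimensional simulations it nevertheless held the target longer than NN and PDA when clutter was heavy. This raises two questions. Is there a structural reason for averaging to outlast the nonlinear methods? And how far are all three from the best possible tracker?

We answer both questions asymptotically for a scalar random walk. As the tolerated prediction error $D$ grows, the mean track life is at most polynomial for NN and PDA, stretched exponential for the LMMSE filter, and exponential for the best tracker. The last two exponents are determined exactly. In the heavy clutter limit we also obtain closed forms for the optimal exponent and for the optimal mean squared error (MSE).

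Sec. II gives the model, the results and their background. Optimal tracking is analyzed in Sec. III and the three filters in Sec. IV. Sec. V concludes.

## II. System Model and Related Work

### A. System and Clutter Models

Let $x_0=0$ and
$$x_k=x_{k-1}+w_k,\qquad y_k=x_k+v_k,\qquad k\ge1,\tag{1}$$
where $w_k\sim\mathcal N(0,q)$, $v_k\sim\mathcal N(0,r)$ and $q,r>0$. The scan $Y_k$ is an unlabeled point set. It contains a Poisson process of intensity $\lambda>0$ on $\mathbb R$ and, with probability $p\in(0,1)$, the point $y_k$. All sources of randomness are independent. We write $\mathcal Y_k=(Y_1,\dots,Y_k)$ and denote the $\mathcal N(0,s)$ density by $\phi_s$. The natural units of length and time are
$$\ell=q\lambda/p^2,\qquad \tau=\ell^2/q .$$

A *tracker* computes a prediction $\hat y_k$ from $\mathcal Y_{k-1}$, possibly with independent randomization. Its *life* is
$$T=\min\{k\ge1:\ |y_k-\hat y_k|>D\}.$$
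It is *gated* if it reads only the points of each $Y_k$ in the window $[\hat y_k-D,\hat y_k+D]$. The least MSE at time $k$ is $M_k=\mathbb E[(x_k-\mathbb E[x_k|\mathcal Y_k])^2]$.

Let $\mathbb P_0$ be the law under which all scans are pure clutter. By the Mecke formula [19], the likelihood ratio of $Y_k$ given $x_k=x$, relative to $\mathbb P_0$, is
$$L_k(x)=1-p+\frac p\lambda\sum_{z\in Y_k}\phi_r(z-x).\tag{2}$$
Its terms correspond to a missed detection and to the hypotheses $y_k=z$. Let $\langle\cdot\rangle_a$ denote the average over a walk started at $a$, with the scans held fixed. The unnormalized posterior and the likelihood ratio of $\mathcal Y_n$ are
$$\mu_n(\cdot)=\Big\langle \mathbf 1\{x_n\in\cdot\}\prod_{k=1}^nL_k(x_k)\Big\rangle_0,\qquad Z_n=\mu_n(\mathbb R).$$
Thus $\beta_n=\mathbb E_0\sqrt{Z_n}$ is the Bhattacharyya coefficient between presence and absence of the target.

### B. The Filters

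Let $N_k$ be the number of points in the window and $U_k$ the sum of their offsets from $\hat y_k$. A tracker is *linear* if $\hat y_k$ is an affine function of $U_1,\dots,U_{k-1}$. The coefficients may depend on $k$, $D$, the model parameters and $N_1,\dots,N_{k-1}$. Equivalently, $\hat y_k$ is affine in all past gated measurements and treats the points of one scan symmetrically.

For model (1), the LMMSE filter of [1] starts from $\hat y_1=0$, $P_1=q$ and reads
$$\begin{aligned}K_k&=\frac{\pi_kP_k}{\pi_k(P_k+r)+(N_k-\pi_k)D^2/3},\\ \hat y_{k+1}&=\hat y_k+K_kU_k,\qquad P_{k+1}=(1-\pi_kK_k)P_k+q,\end{aligned}\tag{3}$$
with $K_k=0$ if $N_k=0$. Here $\pi_k$ is the probability assigned to the presence of the true measurement. We allow either $\pi_k=p$ or $\pi_k=p_k$, where
$$p_k=\frac{pN_k}{pN_k+2(1-p)\lambda D}.$$

The NN and PDA filters start from $\hat y_1=0$ and use
$$\hat y_{k+1}=\hat y_k+(1-r/S_k)\nu_k .\tag{4}$$
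The nominal innovation variance $S_k\ge q+r$ may be any function of $\mathcal Y_{k-1}$. This covers the usual covariance recursions. These filters examine the offsets $z$ from $\hat y_k$ in their own gate $|z|\le\gamma\sqrt{S_k}$, where $\gamma\in[1,\infty]$. For NN, $\nu_k$ is the gated offset of least modulus, or zero if there is none. For (parametric) PDA,
$$\nu_k=\frac{\sum_z z\,\phi_{S_k}(z)}{b_0+\sum_z\phi_{S_k}(z)},\qquad b_0=\frac{\lambda(1-pP_G)}p,\qquad P_G=\int_{-\gamma}^{\gamma}\phi_1 .\tag{5}$$

### C. Main Results

The parameters $q,r>0$ and $p\in(0,1)$ are fixed throughout. The density $\lambda>0$ is also fixed, except in (6).

**Theorem 1.** The limit $b=-\lim_n n^{-1}\log\beta_n$ exists and lies in $(0,\infty)$. As $D\to\infty$,
$$\log\sup\mathbb E[T]\sim 2D\sqrt{b/q},$$
whether the supremum is taken over all trackers or over gated trackers.

**Theorem 2.** For every $\lambda$, the sequence $M_k$ is nondecreasing and has a finite limit $M_\infty$. As $\lambda\to\infty$,
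$$b\sim\frac1{64\tau},\qquad M_\infty\sim16\zeta(3)\,\ell^2=16\zeta(3)\frac{q^2\lambda^2}{p^4}.\tag{6}$$
In particular, the coefficient $2\sqrt{b/q}$ of Theorem 1 is asymptotic to $1/(4\ell)$.

**Theorem 3.** As $D\to\infty$, the filter (3) satisfies
$$\log\mathbb E[T]\sim\sqrt{3D/(8\ell)} .$$
The same relation holds for the supremum of $\mathbb E[T]$ over all linear trackers.

**Theorem 4.** There is a constant $C=C(q,r,p,\lambda)$ such that the NN and PDA filters (4) satisfy $\mathbb E[T]\le CD^C$ for all $D\ge1$, all $\gamma\in[1,\infty]$ and every rule for $S_k\ge q+r$.

### D. Related Work

The performance of particular filters in clutter has been predicted by approximations, including the modified Riccati equation [4], hybrid conditional averaging [5] and diffusion models of track loss [6]. The standard bound for arbitrary estimators is the posterior Cramér–Rao bound [7]. In our model a scan carries Fisher information of order $1/\lambda$, so that bound grows like $\sqrt\lambda$. By Theorem 2 the optimal MSE grows like $\lambda^2$.

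The closest work on optimal accuracy concerns a walk observed in noisy images. Kim and Lamacraft [8] treated this problem as a directed polymer, using simulations and scaling arguments. Gerbino *et al.* [9] calculated the limiting posterior entropy of its continuum version. Their replica expansion [9, Eq. (33)] contains a $\zeta(3)$ term that corresponds to the constant in (6). Here that constant is proved for point clutter, with the long-time limit taken first.

Several tools are borrowed. The cell decomposition of fractional moments follows [10], and the continuum limit follows the chaos method of [11], [12]. The number $1/64$ comes from the moment exponents of [13], [14], and $16\zeta(3)$ from a change-point calculation of Rubin and Song [15]. Lemma 3 below is in the spirit of van den Berg–Kesten inequalities; see [18] for versions for integrable polymers. Lemma 5 is a size-biased counterpart of the invariance of Brownian motion under the Kardar–Parisi–Zhang equation, which is proved by Gaussian integration by parts in [16]. The proof of Theorem 4 uses a Lyapunov function of Lamperti type [23].

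## III. Optimal Tracking

Below, $C$ and $c$ are positive constants that may change from line to line.

### A. Computation of Moments of the Likelihood Ratio

Translating each scan by its own deterministic amount preserves $\mathbb P_0$. Hence the law of $\langle\prod_{k\le n}L_k(x_k)\rangle_a$ does not depend on $a$. It also follows that
$$W_n(x)=\Big\langle\prod_{k=1}^{n-1}L_k(x_k)\,\Big|\,x_n=x\Big\rangle_0$$
is stationary in $x$, because moving the endpoint of a Gaussian bridge adds a linear function to the path.

The ratio $Z_{m+n}/Z_m$ is an average of copies of $Z_n$, with weights independent of those copies. Concavity gives $\beta_{m+n}\ge\beta_m\beta_n$. By Fekete's lemma, $b\in[0,\infty)$ exists and
$$\beta_n\le e^{-bn}.\tag{7}$$

Put $g=\lceil\tau\rceil$ and $h=\sqrt{qg}$. We call the intervals $I_l=[lh,(l+1)h)$ *cells*.

**Lemma 1.** The following hold with an absolute constant $C$.

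(a) $\mathbb E_0[W_g(0)^2]\le C$.

(b) For $n\ge0$, $\theta\in\mathbb R$ and a finite measure $\nu$ on one cell,
$$\mathbb E_0\Big(\int\nu(da)\Big\langle e^{\theta(x_n-a)}\prod_{k=1}^nL_k(x_k)\Big\rangle_a\Big)^{1/2}\le C\,\nu(\mathbb R)^{1/2}e^{\theta^2qn/4}\beta_n .$$

(c) $e^{-bn}\le C\sqrt{n/g}\;\beta_n$ for $n\ge g$.

*Proof.* (a) Let $\tilde Y_k$ be the counting measure of $Y_k$ minus $\lambda\,dz$. Expanding the product of the factors (2) gives
$$Z_n=\sum_{J\subset\{1,\dots,n\}}\Big(\frac p\lambda\Big)^{|J|}\int f_J(z)\prod_{k\in J}\tilde Y_k(dz_k),\tag{8}$$
where $f_J$ is the joint density of $(y_k)_{k\in J}$. Under $\mathbb P_0$ the terms are orthogonal, with second moments $(p^2/\lambda)^{|J|}\|f_J\|_2^2$.

A Gaussian density with covariance $\Sigma$ has squared norm $\det(4\pi\Sigma)^{-1/2}$. If $\delta_1,\dots,\delta_j$ are the successive gaps of $\{0\}\cup J$, then $\det\Sigma\ge\prod_i q\delta_i$. Since $p^2/\lambda=\sqrt{q/\tau}$, the terms with $|J|=j$ have total second moment at most
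$$\int_{s_i>0,\ \sum s_i\le n}\prod_{i=1}^j\frac{ds_i}{\sqrt{4\pi\tau s_i}}=a_j(n/\tau),\qquad a_j(t)=\frac{(t/4)^{j/2}}{\Gamma(j/2+1)}.\tag{9}$$

The same expansion applies to $W_g(0)$, with bridge densities. There are now $j+1$ gaps summing to $g$, and $\det\Sigma\ge q^jg^{-1}\prod_{i\le j+1}\delta_i$. Some gap is at least $g/(j+1)$. Summing over its index gives the bound $(j+1)^{3/2}a_j(g/\tau)$. If $\tau\ge1$, then $g/\tau\le2$ and these bounds have a bounded sum. If $\tau<1$, then $W_g=1$.

(b) The exponential factor multiplies the average by $e^{\theta^2qn/2}$ and adds $\theta qk$ to $x_k$, simultaneously for all $a$. After translating the scans we may therefore take $\theta=0$.

By Hölder's inequality and (a),
$$\mathbb E_0\sqrt{W_g(x)}\ge(\mathbb E_0W_g(x)^2)^{-1/2}\ge c .$$
If $n<g$, concavity gives $\beta_n\ge\beta_{g-1}\ge c$, and the claim follows from Jensen's inequality.

If $n\ge g$, put $Z^\circ(a)=\langle\prod_{k=g}^nL_k(x_k)\rangle_a$. Jensen's inequality in the first $g-1$ scans bounds the left side by $\mathbb E_0(\int Z^\circ d\nu)^{1/2}$. For $a$ in a cell with endpoints $a_0,a_1$,
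$$\phi_{h^2}(x-a)\le e^{1/8}\big[\phi_{h^2}(x-a_0)+\phi_{h^2}(x-a_1)\big].$$
So the left side is at most $C\nu(\mathbb R)^{1/2}\mathbb E_0\sqrt{Z^\circ(0)}$. Finally, $Z_n/Z^\circ(0)$ is an average of $W_g$ with weights that depend only on scans $g,\dots,n$. Hence $\beta_n\ge c\,\mathbb E_0\sqrt{Z^\circ(0)}$.

(c) Let $A_k=\sum_l\mathbb E_0\sqrt{\mu_k(I_l)}$, so that $\beta_k\le A_k$ and $A_0=1$. For $a\in I_l$ and a suitable sign of $\theta=\pm(qn)^{-1/2}$,
$$\mathbf 1\{x_n\in I_{l'}\}\le\exp\big(\theta(x_n-a)-(|l'-l|-1)\sqrt{g/n}\big).$$
Decompose $\mu_{k+n}(I_{l'})$ according to the cell of $x_k$. Subadditivity of the square root and (b) give $A_{k+n}\le C\sqrt{n/g}\,\beta_nA_k$. Iterating proves (c). ∎

### B. Computation of $b$ in Heavy Clutter

Let $\xi$ be space-time white noise, and let $\mathcal Z_t$ solve the stochastic heat equation
$$\partial_t\mathcal Z=\tfrac12\partial_u^2\mathcal Z+\mathcal Z\xi\tag{10}$$
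in the Itô sense. If $\mathcal Z_0=\nu$, then $\int\psi\mathcal Z_t$ is a sum of multiple Wiener integrals. Its $j$th kernel is the joint density, at times $t_1<\dots<t_j<t$, of a Brownian motion started from $\nu$, multiplied by the conditional mean of $\psi$ at the endpoint.

We use the following known facts. The solution is linear in $\mathcal Z_0$. For nonzero nonnegative data it is continuous and strictly positive at $t>0$ [20], [21]. Reversing time in the kernels interchanges the roles of $\mathcal Z_0$ and $\psi$. Finally, for $\mathcal Z_0\equiv1$ and every $s>0$, Ghosal and Lin [14], extending [13], proved that
$$\lim_{t\to\infty}t^{-1}\log\mathbb E[\mathcal Z_t(0)^s]=(s^3-s)/24 .\tag{11}$$

From now on we also allow a random $x_0$. The definition of $\mu_n$ then includes an average over its law.

**Lemma 2.** Let $\lambda\to\infty$ and $n/\tau\to t\in(0,\infty)$, and let $x_0/\ell$ have a fixed law $\nu$. Under $\mathbb P_0$, the integrals $\int\psi(x/\ell)\mu_n(dx)$ converge in law to $\int\psi\mathcal Z_t$ with $\mathcal Z_0=\nu$, jointly for finitely many bounded continuous $\psi$.

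*Proof.* By linearity it suffices to treat one $\psi$. Expansion (8) holds with $f_J$ multiplied by the conditional mean of $\psi(x_n/\ell)$. Substitute $k_i=\lceil\tau t_i\rceil$ and $z_i=\ell u_i$, and multiply the kernel of order $j$ by $\ell^j$. Call the result $F_j^\lambda$. Since $p^2/\lambda=\ell/\tau$, the sum of the terms of order $j$ has second moment $\|F_j^\lambda\|_2^2$.

For $\nu=\delta_0$ and $\psi=1$, the kernels converge almost everywhere to the Brownian kernels, whose squared norms equal $a_j(t)$. Together with (9), this implies convergence in $L^2$. Domination extends this to bounded continuous $\psi$, and Minkowski's inequality extends it to any $\nu$. By (9), large orders $j$ are uniformly negligible.

Approximate each limiting kernel in $L^2$ by a finite combination of indicators of products of rectangles with disjoint time projections. For such kernels, the terms of (8) are polynomials in normalized centered Poisson counts. By the central limit theorem they converge jointly to the corresponding Wiener integrals. ∎

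Take $x_0=0$ and $n=\lceil t\tau\rceil$ with $t\ge1$. Since $\mathbb E_0Z_n=1$, the variables $\sqrt{Z_n}$ are uniformly integrable. Lemma 2 and time reversal give $\beta_n\to\mathbb E\sqrt{\mathcal Z_t(0)}$ with $\mathcal Z_0\equiv1$. By (7) and Lemma 1(c),
$$\limsup_{\lambda\to\infty}\Big|b\tau+t^{-1}\log\mathbb E\sqrt{\mathcal Z_t(0)}\Big|\le t^{-1}\log(C\sqrt t).$$
Letting $t\to\infty$ and using (11) with $s=1/2$ yields
$$b\tau\to1/64 .\tag{12}$$

Adding independent clutter cannot decrease a Bhattacharyya coefficient, so $b$ is nonincreasing in $\lambda$. Thus (12) also shows that $b>0$ for every $\lambda$.

### C. The Spread of the Posterior

We first show that two association histories using different points may be given independent clutter, at no cost in an upper bound.

**Lemma 3.** Let $\Pi,\Pi'$ be independent Poisson processes of intensity $\lambda$. For $f_0\ge0$ and nonnegative integrable $f_1,f_2,f_3$, put
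$$F(\Pi,\Pi')=f_0+\sum_{z\in\Pi}f_1(z)+\sum_{z'\in\Pi'}f_2(z')+\sum_{z\in\Pi,\,z'\in\Pi',\,z\ne z'}f_3(z,z').$$
Then $\mathbb E\sqrt{F(\Pi,\Pi)}\le\mathbb E\sqrt{F(\Pi,\Pi')}$.

*Proof.* By the Mecke formula, both sides are continuous in $(f_1,f_2,f_3)$ for the $L^1$ norm. We may thus assume that these are step functions on a finite grid and that $f_3$ vanishes on the diagonal squares.

Replace the second copy of $\Pi$ by $\Pi'$ one grid interval at a time. Given all other counts, $F=c_0+c_1N+c_2N'$, where $c_i\ge0$ and $N,N'$ are the two counts in the current interval. This is a convex combination of $c_0+(c_1+c_2)N$ and $c_0+(c_1+c_2)N'$. By concavity, $\mathbb E\sqrt F$ is at least as large for independent counts as for $N'=N$. ∎

In the next lemma, $\mathcal Y_k$ may include initial side information $\mathcal Y_0$ about $x_0$. In that case $\mu_0$ is the conditional law of $x_0$, and $\mathcal Y_0$ keeps its law under $\mathbb P_0$.

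Given $\mathcal Y_k$, draw a conditionally independent copy of all hidden variables, including the detection indicators, and mark it by primes. The copy has the same unconditional law as the original. Put $\Delta_i=x_i-x_i'$ and
$$\Psi_k(\kappa)=\mathbb E\sqrt{\mathbb E[e^{2\kappa\Delta_k}\mid\mathcal Y_k]} .$$

**Lemma 4.** (a) If $x_0=0$ and $0<\kappa<\sqrt{b/q}$, then $\sup_k\Psi_k(\kappa)<\infty$.

(b) If $bg\ge c_0>0$ and $\mathbb E e^{c_0|x_0|/h}\le1/c_0$, then $\sup_k\Psi_k(c/h)\le C$, where $c$ and $C$ depend only on $c_0$ and $q/r$.

*Proof.* Call a scan *shared* if both copies attribute the same point of it to the target. Let $N$ be the largest integer such that $Ng\le k$ and none of the last $Ng$ scans is shared. For $0\le s\le k/g$ and $j\ge1$, set $n=sg$, $i=k-n$ and
$$E_{s,j}=\{N=s,\ (j-1)h\le|\Delta_i|<jh\},\qquad \psi_{s,j}=\mathbb E\sqrt{\mathbb E[e^{2\kappa\Delta_k}\mathbf 1_{E_{s,j}}\mid\mathcal Y_k]}.$$
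Then $\Psi_k\le\sum_{s,j}\psi_{s,j}$. We bound each term in two ways.

*First bound.* By Bayes' rule, the inner conditional expectation is $F/Z_k^2$, where $F$ is the corresponding unnormalized sum over pairs of histories. The data have density $Z_k$ under $\mathbb P_0$, so $\psi_{s,j}=\mathbb E_0\sqrt F$. Moreover,
$$F\le e^{2\kappa jh}\iint_{|a-a'|<jh}\mu_i(da)\mu_i(da')\Big\langle e^{2\kappa(x_k-a)-2\kappa(x_k'-a')}\prod_{m=i+1}^kL_m^{(2)}(x_m,x_m')\Big\rangle_{a,a'} .$$
Here the two walks are independent and start at time $i$. The factor $L_m^{(2)}(x,x')$ is $L_m(x)L_m(x')$ without the terms that use the same point twice.

Apply Lemma 3 successively to scans $i+1,\dots,k$. This gives the second walk its own independent clutter. Now split the double integral into pairs of cells and apply Lemma 1(b) with $\theta=\pm2\kappa$. We have
$$\mathbb E_0\sum_{|l-l'|\le j}\sqrt{\mu_i(I_l)\mu_i(I_{l'})}\le(2j+1)\,\mathbb E_0Z_i=2j+1,$$
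so (7) gives
$$\psi_{s,j}\le Cj\exp\big(\kappa jh-2(b-\kappa^2q)n\big).\tag{13}$$

*Second bound.* Each of $x_k-x_i$ and $x_k'-x_i'$ is $\mathcal N(0,qn)$. Jensen's inequality and two applications of Cauchy–Schwarz give
$$\psi_{s,j}\le\exp(\kappa jh+8\kappa^2qn)\,\mathbb P(E_{s,j})^{1/4}.\tag{14}$$
Put $\Theta=|x_i|$ if $i<g$, and $\Theta=\max_{i-g<m\le i}|x_i-y_m|$ otherwise. In the latter case, on $E_{s,j}$ some scan in $(i-g,i]$ is shared. In both cases, therefore, $|\Delta_i|\le\Theta+\Theta'$ on $E_{s,j}$.

Apply Lévy's maximal inequality to the walk and a union bound to the measurement noises. Since $h^2=qg$, we obtain $\mathbb P(E_{s,j})\le Ce^{-cj^2}$ in case (a) and $\mathbb P(E_{s,j})\le Ce^{-cj}$ in case (b). The constants do not depend on $g$.

For (a), multiply the $(1-\varepsilon)$th power of (13) by the $\varepsilon$th power of (14). For small $\varepsilon>0$ the result is summable in $s$ and $j$. For (b), do the same with $\varepsilon=1/2$ and $\kappa h$ small, using $bn\ge c_0s$ and $\kappa^2qn=(\kappa h)^2s$. ∎

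### D. Computation of the Optimal Track Life

*Proof of Theorem 1.* We have already shown that $0<b<\infty$.

*Achievability.* Fix $0<\kappa<\sqrt{b/q}$ and use the prediction
$$\hat y_k=\frac1{4\kappa}\log\frac{\int e^{2\kappa x}\mu_{k-1}(dx)}{\int e^{-2\kappa x}\mu_{k-1}(dx)} .\tag{15}$$
For both signs, $\mathbb E[e^{\pm2\kappa(x_{k-1}-\hat y_k)}|\mathcal Y_{k-1}]$ then equals $\mathbb E[e^{2\kappa\Delta_{k-1}}|\mathcal Y_{k-1}]^{1/2}$. By Markov's inequality and Lemma 4(a),
$$\mathbb P(|y_k-\hat y_k|>D)\le2e^{2\kappa^2(q+r)}\Psi_{k-1}(\kappa)e^{-2\kappa D}\le Ce^{-2\kappa D}.$$
A union bound over $k$ gives $\mathbb E[T]\ge ce^{2\kappa D}$.

Before the track is lost, the part of each scan outside the window is independent Poisson clutter. A gated tracker can simulate that part and apply (15) to the completed scans. This leaves the law of $T$ unchanged.

*Converse.* Consider any tracker. Condition on its randomization and on all variables up to some time, and move the origins of time and position there. Put $\sigma=\sqrt{qn}$ and
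$$Z^\pm=\int_{\pm x>D}\phi_{\sigma^2}(x)W_n(x)\,dx,\qquad V_a=\frac1\sigma\int_a^{a+\sigma}W_n(x)\,dx .$$
Every window misses one of the half-lines $\{\pm x>D\}$. By the symmetry of $v_n$,
$$\mathbb P(|y_n-\hat y_n|>D)\ge\tfrac12\mathbb E_0\min(Z^+,Z^-)\ge\tfrac12\phi_1(D/\sigma+1)\,\mathbb E_0\min(V_D,V_{-D-\sigma}).$$

The variables $V_a$ have mean one and a common tail $Q(u)=\mathbb P_0(V_a>u)$. They increase when points are added to the scans. By the Harris–FKG inequality, increasing events of a Poisson process are positively correlated [19]. Hence the last expectation is at least $\int_0^\infty Q^2$.

Let $m=\mathbb E_0\sqrt{V_0}=\frac12\int_0^\infty Q(u)u^{-1/2}du$. Since $Q(u)\le\min(1,1/u)$, each of the ranges $u<m^2/16$ and $u>16/m^2$ contributes at most $m/4$. Cauchy–Schwarz on the remaining range gives
$$\int_0^\infty Q^2\ge\frac{m^2}{4\log(4/m)} .$$
Also $Z_{n-1}\le\sum_lV_{l\sigma}\max_{[l,l+1]}\phi_1$, so $m\ge c\beta_{n-1}$. Altogether,
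$$\mathbb P(|y_n-\hat y_n|>D)\ge\exp\big(-2bn-\tfrac12(D/\sqrt{qn}+1)^2-o(n)\big).$$
For $n=\lceil D/(2\sqrt{bq})\rceil$ the exponent is $-2D\sqrt{b/q}-o(D)$. This bound holds conditionally in each successive block of $n$ scans. Therefore $\mathbb E[T]\le n\exp(2D\sqrt{b/q}+o(D))$. ∎

### E. An Invariant Posterior

Let $B$ be a standard two-sided Brownian motion, independent of $\xi$, and put
$$H(u)=B(u)-|u|/2,\qquad \varrho=e^H\Big/\int e^H .$$
This is the posterior density of a change point observed in white noise. Rubin and Song [15] proved that its mean $\bar u=\int u\varrho(u)\,du$ satisfies
$$\mathbb E[\bar u^2]=16\zeta(3).\tag{16}$$

By the Cameron–Martin formula, weighting the law of $H$ by $e^{H(x)}$ produces, up to an additive constant, the law of
$$H_x(u)=B(u)+u/2-(u-x)^+ .\tag{17}$$
Call a nonnegative measurable functional $F$ *homogeneous* if $F(cZ)=cF(Z)$ for all $c>0$. For such $F$, (17) gives the Brown–Resnick shift property [17]
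$$\mathbb EF(e^{H(\cdot+x)})=\mathbb EF(e^H).\tag{18}$$

**Lemma 5.** If $\mathcal Z_0=e^H$ in (10), then $\mathbb EF(\mathcal Z_t)=\mathbb EF(e^H)$ for every $t>0$ and every homogeneous $F$.

*Proof.* Let $G(X)=X_1\Phi(X_2/X_1,\dots,X_d/X_1)$, with $\Phi$ smooth. Fix a cone $\mathcal C=\{X:\ X_1>0,\ \max_i|X_i|\le CX_1\}$. On $\mathcal C$, the $j$th derivative of $G$ is $O(X_1^{1-j})$.

*Step 1.* Let $f:\mathbb R\to\mathcal C$ be smooth. Assume that the suprema of $|f|,|f'|,|f''|$ over the intervals $[l,l+1]$, $l\in\mathbb Z$, are summable. With $X=\int fe^H$, we claim that
$$\mathbb E\Big[G'(X)\cdot\int f''e^H+\int G''(X)(f,f)\,e^{2H}\Big]=0.\tag{19}$$
The second term is bounded by $C\sup(f_1e^H)$. Both terms are integrable because $\mathbb E\sup_{[l,l+1]}e^H\le C$ uniformly in $l$.

Put $m(x)=\mathbb E[e^{H(x)}G'(X)]$. Since $G'$ is scale invariant, (17) gives $m(x)=\mathbb EG'(X^x)$, where $X^x=\int fe^{H_x}$. With $R^x=\int_x^\infty fe^{H_x}$ we have
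$$\partial_xX^x=R^x,\qquad\partial_xR^x=R^x-f(x)e^{H_x(x)} .$$
Thus $m$ and $m'$ are bounded, and almost everywhere
$$m''(x)=\mathbb E\big[G'''(X^x)(R^x,R^x,\cdot)+G''(X^x)(R^x,\cdot)-e^{H_x(x)}G''(X^x)(f(x),\cdot)\big].$$
Each term is again scale invariant, so we can undo the change of measure. With $Q=Q(x)=\int_x^\infty fe^H$, whose derivative is $Q'=-fe^H$, this gives
$$m''\cdot f=-\mathbb E\big[G'''(X)(Q,Q,Q')+G''(X)(Q,Q')+G''(X)(f,f)e^{2H}\big].$$
The first two terms are exact derivatives in $x$. Their contribution to $\int m''\cdot f$ is the expectation of
$$\tfrac13G'''(X)(X,X,X)+\tfrac12G''(X)(X,X).$$
This vanishes because $G$ is linear along rays. Since $\int m''\cdot f=\int m\cdot f''$, (19) follows.

*Step 2.* Take $f_1=\phi_1$ and $f_2,\dots,f_d\in C_c^\infty(\mathbb R)$. Let $f^s$ be the vector of solutions of (10) at time $s$, with these initial data and a common noise. By linearity and positivity, $f^s$ stays in a fixed cone $\mathcal C$. The usual moment and Kolmogorov estimates for rapidly decaying data [20] give
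$$\sup_{s\le t}\sum_l\mathbb E\sup_{[l,l+1]}f_1^s<\infty .$$

Let $\chi$ be a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon<1$. Put
$$X(s)=\int(\chi*f^s)e^H=\int f^s(\chi*e^H).$$
For fixed $H$, apply Itô's formula to $G(X(s))$. The martingale part has mean zero because $G'$ is bounded. Average over $H$ and apply (19) to $\chi*f^s$. This shows that $\mathbb EG(X(t))-\mathbb EG(X(0))$ equals
$$\frac12\int_0^t\mathbb E\int\Big[G''(X(s))(f^s,f^s)(\chi*e^H)^2-G''(X(s))(\chi*f^s,\chi*f^s)e^{2H}\Big]du\,ds .$$
The inner integral tends to zero as $\varepsilon\to0$. Both it and $G(X(s))$ are dominated by the integrable quantity
$$C\sum_l\ \sup_{[l-1,l+2]}f_1^s\ \sup_{[l-1,l+2]}e^H .$$
Hence $\mathbb EG(\int f^te^H)=\mathbb EG(\int fe^H)$.

By time reversal, $\int f^te^H$ has the law of $\int f\mathcal Z_t$. Since $\Phi$ and $f_2,\dots,f_d$ are arbitrary, the law of $Z/\int\phi_1Z$, weighted by $\int\phi_1Z$, is the same for $Z=\mathcal Z_t$ and $Z=e^H$. This is the assertion. ∎

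### F. Computation of $M_\infty$

*Proof of Theorem 2.* The first part of (6) is (12).

Introduce a second model, in which the random density $\varrho$ is given to the tracker at time zero and $x_0/\ell$ is drawn from $\varrho$. Denote its least MSE by $M_k^\varrho$, and let $M_k^*$ stand for either $M_k$ or $M_k^\varrho$. Revealing $x_i$ shows that
$$M^*_{i+n}\ge M_n .\tag{20}$$
In particular, $M_k$ is nondecreasing. Since $\mathbb Ee^{\pm\kappa\Delta_k}\le\Psi_k(\kappa)$, Lemma 4(a) shows that it is bounded.

For the rest of the proof, $\lambda$ is large and constants do not depend on it. Independence of increments and $\mathbb Ee^{H(u)/2}=e^{-|u|/8}$ give
$$\mathbb E\int_l^{l+1}\varrho\le\mathbb E\Big(\int_l^{l+1}e^H\Big/\int_0^1e^H\Big)^{1/2}\le Ce^{-|l|/8}.$$
Together with (12), this shows that Lemma 4(b) applies to both models. With $\hat x_k=\mathbb E[x_k|\mathcal Y_k]$, it follows that in both models
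$$\sup_k\mathbb E[(y_{k+1}-\hat x_k)^4]\le C\ell^4,\qquad \sup_kM_k^*\le C\ell^2 .\tag{21}$$

*Step 1: the second model.* Let $V(Z)$ be the variance of the probability measure proportional to $Z$. Then $M_n^\varrho=\mathbb E_0[\mu_n(\mathbb R)V(\mu_n)]$.

Let $n/\tau\to t>0$ and condition on $\varrho$. By truncation, Lemma 2 extends to $\psi(u)=1,u,u^2$, since the mean truncation errors are tail moments of $x_n/\ell$. The variables $\int(x/\ell)^2\mu_n(dx)$ converge in law, and their means converge to the mean of the limit. They are therefore uniformly integrable, and they dominate $\mu_n(\mathbb R)V(\mu_n)/\ell^2$. Averaging over $\varrho$ by dominated convergence, we get
$$\frac{M_n^\varrho}{\ell^2}\to\int\mathbb E\Big[\frac{\mathcal Z_0(0)\,\mathcal Z_t(x)}{\int\mathcal Z_0}\,V(\mathcal Z_t)\Big]dx,\qquad\mathcal Z_0=e^H,$$
where we inserted the factor $\mathcal Z_0(0)=1$.

The integrand is homogeneous in $\mathcal Z_0$. By (18) and translation invariance of $\xi$, we may replace $\mathcal Z_0(0)\mathcal Z_t(x)$ by $\mathcal Z_0(-x)\mathcal Z_t(0)$. The limit is thus $\mathbb E[\mathcal Z_t(0)V(\mathcal Z_t)]$, which equals $\mathbb EV(e^H)$ by Lemma 5. The same shift gives
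$$\mathbb EV(e^H)=\int\mathbb E[e^{H(0)}\varrho(x)(x-\bar u)^2]\,dx=\int\mathbb E[\varrho(-x)\bar u^2]\,dx=\mathbb E[\bar u^2].$$
By (16) and a subsequence argument, for each fixed $t\ge1$,
$$\max_{t\tau\le n\le2t\tau}\big|M_n^\varrho/\ell^2-16\zeta(3)\big|\to0 .\tag{22}$$

*Step 2: uniform forgetting.* We show that in either model, for every $i\ge0$ and $t\ge1$, some integer $n\in[t\tau,2t\tau]$ satisfies
$$M^*_{i+n}\le M_n+Ct^{-2/5}\ell^2 .\tag{23}$$

Write $I$ for mutual information. The chain rule and the Markov property give
$$\begin{aligned}\sum_{k\ge i}I(x_i;Y_{k+1}|\mathcal Y_k)&\le I(x_i;x_{i+g}|\mathcal Y_i)+I(x_i;Y_{i+1},\dots,Y_{i+g-1}|x_{i+g},\mathcal Y_i)\\&\le\tfrac12\log(1+M_i^*/h^2)+\mathbb E_0[W_g(0)\log W_g(0)]\le C.\end{aligned}\tag{24}$$
Here we used the Gaussian channel bound for the first term and relative entropy with respect to $\mathbb P_0$ for the second, followed by (21) and Lemma 1(a).

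Let $f$ and $\tilde f$ be the densities of $y_{k+1}$ given $\mathcal Y_k$ and given $(\mathcal Y_k,x_i)$. Both are bounded by $\phi_r(0)$. The corresponding likelihood ratios $L,\tilde L$ of $Y_{k+1}$ have the form (2), with $f,\tilde f$ in place of $\phi_r(\cdot-x)$. The Poisson moment formulas for this one scan give
$$\mathbb E_0(L-\tilde L)^2=\frac\ell\tau\|f-\tilde f\|_2^2,\qquad \mathbb E_0[(L-\tilde L)^2(L+\tilde L)]\le\Big(2+\frac{2\phi_r(0)}\lambda\Big)\mathbb E_0(L-\tilde L)^2 .$$
The relative entropy of the two laws is at least
$$\mathbb E_0\big(\sqrt L-\sqrt{\tilde L}\big)^2\ge\tfrac12\mathbb E_0\frac{(L-\tilde L)^2}{L+\tilde L}.$$
By Cauchy–Schwarz and the two moment formulas, we conclude that
$$I(x_i;Y_{k+1}|\mathcal Y_k)\ge c\,\frac\ell\tau\,\mathbb E\|f-\tilde f\|_2^2 .$$
By (24), some $k=i+n$ with $n\in[t\tau,2t\tau]$ therefore has $\mathbb E\|f-\tilde f\|_2^2\le C/(t\ell)$.

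Let $\tilde x_k=\mathbb E[x_k|\mathcal Y_k,x_i]$, which is the mean of $\tilde f$. Splitting $\int(z-\hat x_k)(\tilde f-f)\,dz$ at $|z-\hat x_k|=R\ell$ gives
$$|\tilde x_k-\hat x_k|\le(R\ell)^{3/2}\|f-\tilde f\|_2+\frac1{R\ell}\int(z-\hat x_k)^2(f+\tilde f)\,dz .$$
Using (21), we obtain
$$M_k^*-M_n=\mathbb E(\tilde x_k-\hat x_k)^2\le C\ell^2(R^3/t+R^{-2}).$$
The choice $R=t^{1/5}$ proves (23).

*Step 3: conclusion.* For every $i$, (20) and (23) provide an $n\in[t\tau,2t\tau]$ with
$$M_i\le M_{i+n}\le M_n+Ct^{-2/5}\ell^2\le M_n^\varrho+Ct^{-2/5}\ell^2 .$$
Applied to the second model with $i=0$, (23) provides such an $n$ with
$$M_\infty\ge M_n\ge M_n^\varrho-Ct^{-2/5}\ell^2 .$$
Let $\lambda\to\infty$, using (22), and then let $t\to\infty$. ∎

## IV. Application to the LMMSE, NN and PDA Filters

### A. Track Life of the LMMSE Filter

This subsection and the next prove Theorem 3. Put
$$\bar P=\sqrt{2\ell D^3/3},\qquad\Lambda=\frac{D^2}{2\bar P}=\sqrt{\frac{3D}{8\ell}} .$$
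Before time $T$, the count $N_k$ is the sum of a Bernoulli($p$) variable and a Poisson($2\lambda D$) variable. Given the counts, when $N_k\ge1$,
$$U_k=\eta_k+\theta_k(y_k-\hat y_k)+(1-\theta_k)u_k .\tag{25}$$
Here $\theta_k$ is Bernoulli($p_k$), $u_k$ is uniform on $[-D,D]$, and $\eta_k$ is a sum of $N_k-1$ such uniform variables. All of these are independent of each other and of the Gaussian noises. We continue this system beyond $T$, which does not affect $T$.

Call a count *typical* if $|N_k-2\lambda D|\le D^{4/5}$. Each count is atypical with probability at most $e^{-cD^{3/5}}$ for large $D$. Condition on the counts, and suppose that they are typical up to the time considered. Then $p_k$ and $\pi_k$ are $p+o(1)$. As long as $P_k\le2\bar P$, (3) gives
$$P_{k+1}-P_k=q\big(1-(1+o(1))P_k^2/\bar P^2\big).$$
Hence $P_k\le(1+o(1))\bar P$ and $K_k=O(D^{-3/2})$, uniformly in $k$.

Let $e_k=x_k-\hat y_k$ and fix $\varepsilon>0$. We claim that, for large $D$,
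$$\mathbb Ee^{\alpha e_k}\le\exp\big((1+\varepsilon)\alpha^2P_k/2\big)\qquad\text{for }|\alpha|\le D/\bar P.\tag{26}$$
This is clear for $k=1$. By (25),
$$e_{k+1}=(1-K_k\theta_k)e_k-K_k\big(\eta_k+\theta_kv_k+(1-\theta_k)u_k\big)+w_{k+1}.$$
The uniform variables satisfy $\mathbb Ee^{\alpha u_k}\le e^{\alpha^2D^2/6}$. Given $\theta_k=\theta$, the induction hypothesis therefore bounds $\mathbb Ee^{\alpha e_{k+1}}$ by $e^{\alpha^2A_\theta/2}$, where
$$A_\theta=(1+\varepsilon)(1-K_k\theta)^2P_k+K_k^2\big(\theta r+(N_k-\theta)D^2/3\big)+q .$$
Substituting (3) shows that $\pi_kA_1+(1-\pi_k)A_0\le(1+\varepsilon)P_{k+1}-\varepsilon q$. Also $A_1-A_0=O(1)$ and $p_k-\pi_k=o(1)$. Hoeffding's lemma for the average over $\theta_k$ now gives
$$\log\mathbb Ee^{\alpha e_{k+1}}\le\tfrac12\alpha^2\big[(1+\varepsilon)P_{k+1}-\varepsilon q+o(1)+O(\alpha^2)\big].$$
Since $\alpha^2=O(1/D)$, this proves (26).

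The Chernoff bound with $\alpha=\pm D/\bar P$ gives $\mathbb P(|e_k+v_k|>D)\le2e^{-(1-2\varepsilon)\Lambda}$. Removing the conditioning,
$$\mathbb P(T\le n)\le n\big(e^{-cD^{3/5}}+2e^{-(1-2\varepsilon)\Lambda}\big).$$
Consequently $\log\mathbb E[T]\ge(1-o(1))\Lambda$.

### B. A Converse for Linear Trackers

Consider any linear tracker in the system (25). Condition on the past up to an arbitrary time, and move the origins there. Put $n=\lceil D^2\rceil$ and condition also on the next $n$ counts. With probability tending to one they are all typical, and we assume that they are. Define
$$s_k=(\theta_k-p_k)(y_k-\hat y_k)+(1-\theta_k)u_k .$$
Then $U_k+p_k\hat y_k=p_ky_k+\eta_k+s_k$. By induction, $\hat y_n$ is affine in these quantities. So there are nonrandom $G_0,\dots,G_{n-1}$ such that
$$y_n-\hat y_n=G_0+\Xi-\sum_{k=1}^{n-1}G_ks_k,\qquad\Xi=y_n-\sum_{k=1}^{n-1}G_k(p_ky_k+\eta_k).$$

Let $\sigma^2$ be the variance of $\Xi$. The terms $\eta_k$ alone give
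$$\sigma^2\ge cD^3\sum_{k\ge1}G_k^2 .\tag{27}$$
Moreover, $\Xi$ is the error of a linear predictor whose observations of the walk have white noise of variance at least $R=(1-o(1))\bar P^2/q$. The Kalman prediction variance for noise variance $R$ is nondecreasing and obeys $P\mapsto P+q-P^2/(P+R)$. It gains at least $\varepsilon q$ per step while $P\le(1-\varepsilon)\sqrt{qR}$. Since $n/\bar P\to\infty$, we get $\sigma^2\ge(1-o(1))\bar P$.

The variables $\tilde s_k=s_k\mathbf 1\{|y_k-\hat y_k|\le D\}$ are martingale differences bounded by $2D$. They agree with $s_k$ on $\{T>n\}$. By Azuma's inequality and (27),
$$\mathbb P\Big(\Big|\sum_{k\ge1}G_k\tilde s_k\Big|>\sigma\Big)\le2e^{-cD}.$$
Since $\Xi$ is symmetric, for either sign of $G_0$ we obtain
$$\mathbb P(T\le n)\ge\mathbb P(\Xi>D+\sigma)-2e^{-cD}.$$

Here $(D+\sigma)/\sigma\le(1+o(1))\sqrt{2\Lambda}$, which is of order $D^{1/4}$. By (27), $\Xi/\sigma$ is the sum of a Gaussian variable and independent uniform variables of size $O(D^{-1/2})$. Hence $\log\mathbb Ee^{\alpha\Xi/\sigma}=(1+o(1))\alpha^2/2$ for $\alpha=O(D^{1/4})$, uniformly in the coefficients. The Gärtner–Ellis theorem [22] gives
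$$\mathbb P(\Xi>D+\sigma)\ge e^{-(1+o(1))\Lambda}.$$
Applying this to successive blocks yields $\mathbb E[T]\le ne^{(1+o(1))\Lambda}$, uniformly over linear trackers. This completes the proof of Theorem 3. ∎

### C. Track Life of the NN and PDA Filters

*Proof of Theorem 4.* Condition on everything that precedes the generation of scan $k$, including $x_k$. Write $e=x_k-\hat y_k$ and $S=S_k$. The next error is $e+X$, where
$$X=w_{k+1}-(1-r/S)\nu_k .$$
Put $a=1$ for NN and $a=S^{1/4}$ for PDA. In both cases $a\ge c$. We first show that
$$|e\,\mathbb EX|\le Ca^2,\qquad\mathbb E(X^\pm)^2\ge ca^2,\qquad\mathbb EX^{2j}\le C_ja^{2j}\quad(j\ge1),\tag{28}$$
with constants independent of $\gamma$. Let $z_*=e+v_k$ be the offset of the true measurement.

*NN.* Selected clutter points contribute zero to the mean, by symmetry. Thus $|\mathbb E\nu_k|\le\mathbb E[|z_*|e^{-2\lambda|z_*|}]$, and the first bound follows from $|e|\le|z_*|+|v_k|$. On a missed detection, $X$ is symmetric with variance at least $q$, which gives the second bound. The third holds because $|\nu_k|$ is at most the distance to the nearest clutter point.

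*PDA.* Let $\psi(z)=z\phi_S(z)\mathbf 1\{|z|\le\gamma\sqrt S\}$. Then $|\psi|\le1$ and $|z\psi(z)|\le\sqrt S$. Since $\gamma\ge1$, also $c\sqrt S\le\int\psi^2\le C\sqrt S$. Note that $\lambda(1-p)/p\le b_0\le\lambda/p$.

Reflecting the clutter about $\hat y_k$ negates its contribution to the numerator of (5) and preserves the denominator. Hence
$$|e\,\mathbb E\nu_k|\le\mathbb E|e\,\psi(z_*)|/b_0\le(\sqrt S+\mathbb E|v_k|)/b_0 .$$
On a missed detection, the signs of the offsets are independent and fair given their moduli. The Mecke formula and Jensen's inequality then give
$$\mathbb E[\nu_k^2\mid\text{miss}]\ge\frac{\lambda\int\psi^2}{(b_0+\phi_r(0)+\lambda)^2}\ge c\sqrt S .$$
On this event $X$ is symmetric, and $1-r/S\ge q/(q+r)$. This proves the second bound.

Finally, $|\nu_k|\le(|A|+1)/b_0$, where $A$ is the sum of $\psi$ over the clutter. The variable $A$ is centered, and its cumulants $\lambda\int\psi^j$, $j\ge2$, are $O(\sqrt S)$. This proves the third bound.

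*Escape.* For $e\ge0$, an integer $m\ge2$ and every real $X$,
$$(e+X)^{2m}\ge e^{2m}+2me^{2m-1}X+m(2m-1)e^{2m-2}(X^+)^2+(X^+)^{2m}.$$
This follows from the binomial theorem if $X\ge0$ and from convexity otherwise. By (28), for a sufficiently large fixed $m$ the sum of the two middle terms has nonnegative mean. The case $e<0$ is symmetric. Therefore
$$\mathbb E(e+X)^{2m}\ge e^{2m}+c .$$

Starting from any time, let $\sigma$ be the waiting time until $|e_k|>D$ or $a_k>C_1D$. Suppose that $\sigma>0$, and put $\sigma_n=\min(\sigma,n)$. Optional stopping and (28) give
$$c\,\mathbb E\sigma_n\le\mathbb Ee_{\sigma_n}^{2m}\le CD^{2m}+C\Big(\mathbb E\sum_{k<\sigma_n}X_k^{4m}\Big)^{1/2}\le CD^{2m}\big(1+\sqrt{\mathbb E\sigma_n}\big).$$
Thus $\mathbb E\sigma\le CD^{4m}$.

If $|e_\sigma|>D$, the measurement at that time is farther than $D$ from its prediction with probability at least $1/2$. Otherwise $a_\sigma>C_1D$. For large $C_1$, (28) and the Paley–Zygmund inequality then give $|X_\sigma|>2D$, and hence $|e_{\sigma+1}|>D$, with probability at least $c$.

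Each round of mean length at most $CD^{4m}$ thus ends the track with probability at least $c$. Hence $\mathbb E[T]\le CD^{4m}$. ∎

### D. Discussion

Inequalities (28) explain the short life of PDA. Enlarging $S$ extends the range over which the true measurement attracts the estimate, but it increases the variance injected by clutter in the same proportion. No rule for $S$ removes this obstruction. The LMMSE filter instead applies a small gain across the whole window and averages over about $D^{3/2}$ scans.

To obtain a large mean life $n$, NN and PDA need $D$ to be at least a power of $n$. The LMMSE filter needs $D\sim(8\ell/3)\log^2n$. The best tracker needs $D\sim\frac12\sqrt{q/b}\,\log n$, and this coefficient is asymptotic to $4\ell$ in heavy clutter. The measurement noise variance $r$ enters neither (6) nor Theorem 3.

The ordering agrees with the heavy clutter experiment in [1], but the theorems do not cover that experiment. It has a velocity state and finite windows, and it declares a loss only after three consecutive exclusions. Our formulas for track life take $D\to\infty$ at fixed $\lambda$ and are not claimed to be uniform in $\lambda$. The tracker (15) also requires the full posterior, and we make no claim about its computational cost.

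## V. Conclusion

For a scalar Gaussian random walk in Poisson clutter, we determined the wide-window exponents of the longest mean track life among all trackers and among linear trackers. The LMMSE filter attains the linear optimum. At every clutter density it outlives NN and parametric PDA by a superpolynomial factor as $D\to\infty$. In heavy clutter, the optimal exponent per unit half-width and the optimal MSE are asymptotic to $p^2/(4q\lambda)$ and $16\zeta(3)q^2\lambda^2/p^4$, respectively.
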